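# Exact and Asymptotically Exact Solutions to the Information Bottleneck for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the information bottleneck (IB) problem in which a binary symbol is observed in Gaussian noise at signal-to-noise ratio (SNR) $\beta^2$ and the observation is compressed at rate $R$. Song *et al.* gave analytic achievable bounds for this problem, without a converse. We solve it exactly, at every SNR, for all rates up to a critical rate $R_c(\beta)$ determined by one scalar equation. In this range a two-output logistic encoder is optimal among all encoders, and immediately above it no two-output encoder is optimal. For arbitrary rates we give an analytic converse and an explicit encoder. Their gap is $\exp(-R^2/(2\beta^2)+O(R\ln R))$ as $R\to\infty$, and this is also the true distance from the converse to the optimum. At every fixed positive rate, the error of the converse is exponentially small in $1/\beta^2$ as $\beta\to0$.

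## I. Introduction

### A. The IB problem in communications

The IB problem [2] asks how much information about a target $Y$ can survive a rate-limited description $T$ of an observation $X$. Its value governs remote source coding under logarithmic loss [3] and communication through an oblivious relay [4]. The classical solved cases are doubly symmetric binary pairs [5] and jointly Gaussian pairs [6].

Binary phase shift keying in Gaussian noise belongs to neither class. Song, Wan, Liao, Xu, Caire and Shamai [1] describe its closed-form solution as open. They derive lower bounds from three quantizers and compare them numerically with the Blahut–Arimoto (BA) algorithm.

### B. Related work in information theory and learning

Tang and Chen [7] showed that two outputs always suffice when the *observation* is binary. Here the observation is continuous, and the answer depends on the rate. Changes in the optimal alphabet were studied by Rose [8] in rate-distortion theory and by Wu and Fischer [9] for the IB. At high rates, the theory of Linder and Zamir [10] for locally quadratic distortion predicts the leading term of the information loss.

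We use several existing ideas. The variational formula and its optimality condition come from [2], [11], [12]. Reducing such a condition to a single point by counting sign changes follows the treatment of the bounded normal mean by Casella and Strawderman [13]. Our converse is modeled on the Shannon lower bound [14]. It uses the incomplete beta function as a continuous binomial distribution, as in [15].

### C. Main contributions

- We determine the IB curve for $R\le R_c(\beta)$ and give a necessary and sufficient condition for two outputs to be optimal. The critical rate is asymptotic to $\sqrt3\beta/2$ at low SNR and tends to one bit at high SNR.
- We give analytic upper and lower bounds at every rate. The upper bound is correct to all orders in $e^{-R}$ at high rate and to all orders in $\beta$ at low SNR.
- We show that the bound of [1, Theorem 1] is strictly below the optimum at every positive rate.

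At a fixed SNR and a fixed rate above $R_c$, our results bound the curve but do not give its exact value.

### D. Notation and organization

Logarithms are natural and $h(\cdot)$ is differential entropy. We write $f^\pm$ for the positive and negative parts of $f$, and

$$\phi(v)=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v),\qquad \binom\lambda z=\frac{\Gamma(\lambda+1)}{\Gamma(z+1)\Gamma(\lambda+1-z)}.$$

The positive constants $C,\delta$ may change from line to line.

Section II sets up the problem and Section III states the results. Section IV treats vector observations, Section V compares with [1], and Section VI concludes. The proofs are in the appendices.

## II. System Model and Preliminary Results

### A. Formulation of the IB problem

Let $Y$ be uniform on $\{\pm1\}$ and $X=\beta Y+N$, where $\beta>0$ and $N\sim\mathcal N(0,1)$ is independent of $Y$. We study

$$I^*(R)=\sup\{I(Y;T):\ Y\to X\to T,\ I(X;T)\le R\},\tag{1}$$

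with no restriction on the alphabet of $T$. Put

$$U=\mathbb E[Y|X]=\tanh\beta X,\quad P=\tfrac{1+U}2,\quad m_k=\mathbb EU^k,\quad I_0=I(X;Y)=\beta^2-\mathbb E\ln\cosh\beta X.$$

The posterior probability $P$ has density

$$p(w)=\frac{e^{-\beta^2/2}}{4\beta\sqrt{2\pi}}\,[w(1-w)]^{-3/2}\exp\Big(-\frac1{8\beta^2}\ln^2\frac w{1-w}\Big).\tag{2}$$

The function $I^*$ is nondecreasing, concave by time sharing, at most $R$, and tends to $I_0$. Hence, for $R>0$,

$$I^*(R)=\inf_{\lambda\ge1}\Big\{\ln2+\frac{R-F(\lambda)}\lambda\Big\},\qquad F(\lambda)=\inf_T\,[I(X;T)+\lambda H(Y|T)].\tag{3}$$

### B. The variational form behind the BA algorithm

For a finite measure $\mu$ on $(0,1)$, let $Z_\mu(w)=\int t^{\lambda w}(1-t)^{\lambda(1-w)}\mu(dt)$. For a probability measure $\mu$, define $J(\mu)=-\mathbb E\ln Z_\mu(P)$ and the *Gibbs encoder*

$$G_\mu(dt|X)=\frac{t^{\lambda P}(1-t)^{\lambda(1-P)}}{Z_\mu(P)}\,\mu(dt).\tag{4}$$

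**Lemma 1** (cf. [2], [11], [12]).

1. $F(\lambda)=\inf_\mu J(\mu)$, and $G_\mu$ satisfies $I(X;T)+\lambda H(Y|T)\le J(\mu)$.
2. A measure $\mu$ minimizes $J$ if and only if $\mathbb E[t^{\lambda P}(1-t)^{\lambda(1-P)}/Z_\mu(P)]\le1$ for all $t$.
3. There is at most one minimizer. If $T$ attains $F(\lambda)$, then the law $\mu$ of $\hat P=\mathbb P(Y=1|T)$ is that minimizer, and $\hat P$ given $X$ has law $G_\mu$.

*Proof.* See Appendix A.

### C. State-of-the-art analytic bound

Theorem 1 of [1] states that $I^*(R)\ge\max\{I_1,I_2,I_3,I_4\}$. The term $I_1$ comes from sending the sign of $X$ through a binary symmetric channel, and $I_2$ from a deterministic interval quantizer. The terms $I_3,I_4$ come from adding Gaussian noise to a multiple of $U$, with the gain set by a variational upper bound on the rate.

## III. Solutions and Bounds for the Binary-Gaussian IB Problem

### A. An exact solution via a logistic encoder

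For $c>0$, let $T_c\in\{\pm1\}$ be generated by

$$\mathbb P(T_c=1|X)=\frac1{1+\exp(-2c\tanh\beta X)}.\tag{5}$$

This is the usual exponential test channel of rate-distortion theory with two symmetric outputs. By symmetry,

$$I(X;T_c)=r(c):=\mathbb E\phi(\tanh cU),\qquad I(Y;T_c)=\phi(v(c)),\quad v(c):=\mathbb E[U\tanh cU].$$

The function $r$ increases continuously and strictly from $0$ to $\ln2$. Define

$$a(c)=\operatorname{artanh}v(c),\qquad \Omega(c)=\frac{c}{a(c)}\ln\cosh a(c)+\ln\mathbb E\operatorname{sech}(cU).\tag{6}$$

**Proposition 1** (Optimality of two outputs). *Let $\beta,c>0$ and $R=r(c)$. If $\Omega(c)\le0$, then $I^*(R)=\phi(v(c))$, and $T_c$ is the only optimal encoder up to relabeling and merging outputs with equal posteriors. If $\Omega(c)>0$, then no two-output encoder attains $I^*(R)$.*

*Proof.* See Appendix B.

Set $c_*=\inf\{c>0:\Omega(c)>0\}$ and $R_c(\beta)=r(c_*)$.

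**Proposition 2** (The critical rate). *For every $\beta>0$ we have $0<R_c<\ln2$. Moreover, $R_c\sim\sqrt3\beta/2$ as $\beta\to0$. If $m_2>1/2$, then $R_c\ge\phi(\sqrt{2m_2-1})$, so $R_c\to\ln2$ as $\beta\to\infty$.*

*Proof.* See Appendix C.

*Remark 1.* Since $\Omega$ is real-analytic, it is positive on an interval immediately to the right of $c_*$. It is also positive for all large $c$. We do not prove that it changes sign only once. Proposition 1 applies to each $c$ regardless.

### B. A converse via the continuous binomial kernel

Define

$$\Phi(\lambda)=h(P)+\ln\lambda+\mathbb E\ln\binom{\lambda}{\lambda P},\qquad h(P)=\tfrac12\ln\tfrac{\pi e\beta^2}2+3I_0-2\beta^2.\tag{7}$$

The formula for $h(P)$ follows from $h(X)=\frac12\ln(2\pi e)+I_0$ by a change of variables.

**Proposition 3** (Converse). *For all $\beta>0$ and $\lambda\ge1$, $\Delta(\lambda):=F(\lambda)-\Phi(\lambda)\ge0$.*

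*Proof.* See Appendix D.

*Remark 2.* Let $\psi_R(\lambda)=\ln2+(R-\Phi(\lambda))/\lambda$ and $\lambda_R=\beta^{-2}e^{2R+2\beta^2-4I_0}$. For all $z>0$,

$$\ln\Gamma(z+1)=z\ln z-z+\tfrac12\ln(2\pi z)+\tfrac1{12z}+O(z^{-3}).$$

The variable $1/(P(1-P))=4\cosh^2\beta X$ has mean $3+e^{4\beta^2}$ and finite moments of every order. Substitution in (7) gives

$$\psi_R(\lambda)=I_0-\frac1{2\lambda}\ln\frac{e\lambda}{\lambda_R}+\frac{2+e^{4\beta^2}}{12\lambda^2}+O(\lambda^{-4}),\tag{8}$$

uniformly in $R$, in $\lambda\ge1$ and in bounded $\beta$.

In particular $I^*(R)<I_0$ for every finite $R$, so every supporting line of $I^*$ has positive slope. An optimal encoder at rate $R>0$ therefore has $I(X;T)=R$ and attains $F(\lambda)$ for some $\lambda\ge1$.

### C. An achievable solution via deconvolution

Formula (2) extends holomorphically to $\mathcal D=\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. Let

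$$\mathcal B(z)=\frac{\Gamma(z+1)\Gamma(\lambda+1-z)}{\Gamma(\lambda+2)},\qquad M(z)=p(z/\lambda)\mathcal B(z),$$

$$q_\lambda(t)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}M(z)\,t^{-z-1}(1-t)^{z-\lambda-1}dz,\qquad 0<\sigma<\lambda.\tag{9}$$

The function $q_\lambda$ is real, symmetric about $t=1/2$, and independent of $\sigma$. Write $\eta(\lambda)=\int_0^1q_\lambda^-(t)\,dt$.

**Proposition 4** (Achievability). *For all $\beta>0$ and $\lambda\ge1$, the encoder (4) with $\mu(dt)\propto q_\lambda^+(t)\,dt$ satisfies*

$$I(X;T)+\lambda H(Y|T)\le\Phi(\lambda)+4\eta(\lambda).$$

*For fixed $\beta$, the function $\eta$ is bounded. As $\lambda\to\infty$, both $\eta(\lambda)$ and $\Delta(\lambda)$ are of the form*

$$\exp\Big(-\frac{\ln^2\lambda}{8\beta^2}+O(\ln\lambda\,\ln\ln\lambda)\Big).\tag{10}$$

*Proof.* See Appendix E.

**Proposition 5** (Low SNR). *If $\beta\to0$ while $\lambda\beta^2$ stays in a compact subset of $(1,\infty)$, then $\Delta(\lambda)\le Ce^{-\delta\lambda}$, with constants depending only on that set.*

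*Proof.* See Appendix F.

### D. A unified characterization

Define

$$\overline I(R)=\inf_{\lambda\ge1}\psi_R(\lambda),\qquad \underline I(R)=\inf_{\lambda\ge1}\{\psi_R(\lambda)-4\eta(\lambda)/\lambda\}.$$

**Theorem 1** (IB for Gaussian mixtures).

1. *For every $\beta>0$ and $0<R\le R_c(\beta)$,*
$$I^*(R)=\phi\big(\mathbb E[U\tanh cU]\big),\quad\text{where } c>0 \text{ solves }\ \mathbb E\phi(\tanh cU)=R.$$
2. *For all $\beta,R>0$, $\ \underline I(R)\le I^*(R)\le\overline I(R)$.*
3. *For fixed $\beta$ and $R\to\infty$, both $\overline I(R)-I^*(R)$ and $\overline I(R)-\underline I(R)$ are of the form*
$$\exp\Big(-\frac{R^2}{2\beta^2}+O(R\ln R)\Big).$$
*In particular, with $D_R=\frac12\beta^2e^{4I_0-2\beta^2-2R}$,*
$$I^*(R)=I_0-D_R+\tfrac13\big(2+e^{4\beta^2}\big)D_R^2+O(D_R^3).$$
4. *For each fixed $R>0$ there is $\delta>0$ such that $\overline I(R)-I^*(R)\le e^{-\delta/\beta^2}$ for all sufficiently small $\beta$.*

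*Proof.* See Appendix G.

## IV. Extension to Vector Observations and Classification

Suppose $\mathbf x=\boldsymbol\beta Y+\mathbf n$ with $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\boldsymbol\beta\ne\mathbf 0$. Lemma 1 involves the observation only through $P$, and here $2P-1=\tanh(\boldsymbol\beta^{\mathsf T}\mathbf x)$. Theorem 1 therefore holds with $\beta=\|\boldsymbol\beta\|$, and no allocation of rate among coordinates is needed. This is an instance of the sufficiency reduction in [16].

For classification under the leakage constraint $I(X;T)\le r(c)\le R_c$, the decision $\hat Y=T_c$ errs with probability $(1-v(c))/2$. By Theorem 1 and Fano's inequality, no admissible representation does better. Thus one encoder is optimal for both logarithmic loss and error probability in this range.

## V. Comparison with the Earlier Bound

**Corollary 1.** *For all $\beta,R>0$, the bound of [1, Theorem 1] is strictly smaller than $I^*(R)$.*

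*Proof.* The encoders behind $I_1$ and $I_2$ have finitely many outputs and are piecewise constant in $x$. If one were optimal, Remark 2 and Lemma 1 would make the conditional law of $\hat P$ analytic in $x$, hence constant. This would give $I(Y;T)=0<I^*(R)$.

The encoders behind $I_3$ and $I_4$ have $I(X;T)<R$, because for positive gain the variational output density in [1] differs from the true one. They are not optimal, by Remark 2. ∎

The loss is already visible at first order. As $R\to0$, Theorem 1 gives $I^*(R)\sim m_2R$, whereas $I_1\sim(\mathbb E|U|)^2R$. The ratio of these slopes tends to $\pi/2$ at low SNR.

## VI. Conclusion

The binary-Gaussian IB curve has an exact parametric form up to the first rate at which two outputs stop being optimal. An analytic converse describes it beyond all orders at high rate and at low SNR. An exact formula at the remaining rates, and uniqueness of the sign change of $\Omega$, are left open.

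## Appendix A: Proof of Lemma 1

Given $T$, let $\mu$ be the law of $\hat P=\mathbb E[P|T]\in(0,1)$. The Markov property gives $H(Y|T)=-\mathbb E[P\ln\hat P+(1-P)\ln(1-\hat P)]$. Therefore

$$I(X;T)+\lambda H(Y|T)\ge I(X;\hat P)+\lambda H(Y|T)=J(\mu)+\mathbb E D_{\rm KL}(P_{\hat P|X}\|G_\mu).\tag{11}$$

Conversely, under $G_\mu$ we have $I(X;T)\le\mathbb ED_{\rm KL}(G_\mu\|\mu)$ and $H(Y|T)\le-\mathbb E[P\ln T+(1-P)\ln(1-T)]$. The first bound plus $\lambda$ times the second equals $J(\mu)$. This proves part 1.

In part 2, sufficiency follows from $J(\mu)-J(\mu')\le\ln\mathbb E[Z_{\mu'}(P)/Z_\mu(P)]$. Necessity follows by differentiating $J$ along the segment from $\mu$ to a point mass.

Strict convexity of $-\ln$ forces all minimizers to have the same $Z_\mu$. This function is a Laplace transform in the variable $\ln(t/(1-t))$, so it determines $\mu$. The equality case of (11) completes part 3. ∎

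## Appendix B: Proof of Proposition 1

We use Laguerre's rule [17, Part V]: if a nonzero, continuous, compactly supported function $S$ has at most $n$ sign changes, then $\int e^{\theta x}S(x)dx$ has at most $n$ real zeros, counted with multiplicity.

Write $a=a(c)$ and $\lambda=c/a$. Since $v(c)<\tanh c$, we have $\lambda>1$. For $t=(1+\tanh\theta)/2$ and $w=(1+u)/2$,

$$t^{\lambda w}(1-t)^{\lambda(1-w)}=e^{\lambda\theta u}(2\cosh\theta)^{-\lambda}.\tag{12}$$

So $T_c$ is the Gibbs encoder of the uniform measure on $\theta=\pm a$. The condition in Lemma 1 reads

$$K(\theta):=\frac{\cosh^\lambda a}{\cosh^\lambda\theta}\,\mathbb E\frac{e^{\lambda\theta U}}{\cosh cU}\le1\quad\text{for all }\theta.$$

The function $K$ is even, with $K(a)=1$, $K'(a)=0$ and $K(0)=e^{\Omega(c)}$. We show that it has at most two positive critical points.

**Step 1: a Laplace transform.** Put $\varepsilon=1/\lambda$. Let $f(u)$ be the density of $U$ divided by $\cosh cu$, extended by zero outside $(-1,1)$. Then $K'$ is a positive smooth multiple of

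$$W(\theta)=\int e^{\lambda\theta u}(u\cosh\theta-\sinh\theta)f(u)\,du=\frac12\int e^{\lambda\theta x}S(x)\,dx,$$

where

$$S(x)=(1+\varepsilon+x)f(x+\varepsilon)-(1+\varepsilon-x)f(x-\varepsilon).$$

The function $S$ is odd, negative on $[1-\varepsilon,1+\varepsilon)$, and zero beyond $1+\varepsilon$. In particular, $W(\theta)<0$ for large $\theta$.

On $(0,1-\varepsilon)$, (2) shows that $S$ has the sign of $A_\kappa-B$ with $\kappa=1/(2\beta^2)$, where

$$A_\kappa=3\xi-\tilde\xi-\kappa D,\qquad B(x)=\ln\frac{\cosh(cx+a)}{\cosh(cx-a)},$$

$$\xi=\operatorname{artanh}\frac x{1-\varepsilon},\quad \tilde\xi=\operatorname{artanh}\frac x{1+\varepsilon},\quad D=\operatorname{artanh}^2(x+\varepsilon)-\operatorname{artanh}^2(x-\varepsilon).$$

Strict convexity of $\operatorname{artanh}^2$ gives $D'>0$. Steps 2 and 3 hold for every $\kappa>0$, with $\varepsilon,a,c$ fixed. We write $A=A_\kappa$ and $\omega=x/(1-\varepsilon)$.

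**Step 2: Taylor coefficients of $A$.** We have

$$\operatorname{artanh}^2u=\int_1^\infty\Big(\frac1{s-u}+\frac1{s+u}-\frac2s\Big)\operatorname{arcoth}s\,ds,$$

since on both sides the coefficient of $u^{2n}$ is $\frac1n\sum_{j=1}^n\frac1{2j-1}$. Hence, for any $\gamma\ge0$,

$$A(x)+\gamma\xi(x)=\int_{1-\varepsilon}^\infty\frac{x\,\chi(s)}{s^2-x^2}\,ds,$$

$$\chi(s)=\begin{cases}3+\gamma-2\kappa\operatorname{arcoth}(s+\varepsilon),&s<1+\varepsilon,\\ 2+\gamma+2\kappa[\operatorname{arcoth}(s-\varepsilon)-\operatorname{arcoth}(s+\varepsilon)],&s>1+\varepsilon.\end{cases}$$

The first branch increases from $-\infty$ and the second is positive. So $\chi$ is negative to the left of some $s_0>1-\varepsilon$ and positive to its right.

The coefficient of $x^{2n+1}$ has the sign of $\int\chi(s)(s_0/s)^{2n+2}ds$, which decreases strictly to $-\infty$ with $n$. The coefficients are thus nonnegative up to some index and negative afterwards, and the same is true for $(A+\gamma\xi)''$. Dividing such a series by a suitable real power of $x$ gives a function with strictly negative derivative. In particular, the series has negative derivative at any positive zero.

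At a point where $A''<0$, take $\gamma=-A''/\xi''$. Then $A'''+\gamma\xi'''<0$ there, that is,

$$\frac{xA'''}{A''}>\frac{x\xi'''}{\xi''}=\frac{1+3\omega^2}{1-\omega^2}.\tag{13}$$

**Step 3: if $A'=B'$ and $A''=B''$ at a point $x>0$, then $A'''<B'''$ there.** Put $z=2cx$. Direct differentiation gives $B''<0$ and

$$y:=xB'=\frac{z\sinh2a}{\cosh z+\cosh2a},\qquad \frac{xB'''}{B''}=z\coth z-\frac{2z\sinh z}{\cosh z+\cosh2a}.$$

We have $0<z-y\le2z\cosh z/(\cosh z+\cosh2a)$. Also $0\le(s\coth s)'\le\tanh s$, the upper bound being equivalent to $\tanh s\le s$. Thus $z\coth z-y\coth y\le(z-y)\tanh z$, which yields

$$xB'''/B''\le y\coth y.$$

Next, $y=xA'\le3x\xi'=y_0:=3\omega/(1-\omega^2)$. From $\sinh^2y_0\ge y_0^2(1+y_0^2/3)$ we get

$$(y_0\coth y_0)^2\le y_0^2+\frac1{1+3\omega^2}\le\frac{9\omega^2+(1-3\omega^2+9\omega^4)}{(1-\omega^2)^2}=\Big(\frac{1+3\omega^2}{1-\omega^2}\Big)^2.$$

By (13), $A'''/A''>B'''/B''$. The denominators are equal and negative, so $A'''<B'''$.

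**Step 4: sign changes.** Let $\rho=(3\xi'-\tilde\xi'-B')/D'$, so that $A_\kappa'-B'=(\rho-\kappa)D'$. The numerator of $\rho$ is increasing, because $3\xi-\tilde\xi$ has nonnegative Taylor coefficients and $B''<0$. Hence $\{\rho>0\}$ is an interval.

At a critical point $x_0$ of $\rho$ in this interval, Step 3 with $\kappa=\rho(x_0)$ gives $\rho''(x_0)<0$. So $\rho$ has no local minimum there, and $\{\rho>\kappa\}$ is an interval, possibly empty, for each $\kappa>0$.

Consequently $A_\kappa-B$ starts at zero and increases only on one interval, so its positivity set is an interval. The odd function $S$ then has at most five sign changes. By Laguerre's rule, the odd function $W$ has at most two positive zeros, counted with multiplicity.

**Step 5: conclusion.** Suppose $K(0)\le1$ but $\sup K>1$. Since $K$ eventually decreases, its maximum is attained at some $\theta_1>0$ with $\theta_1\ne a$. The positive zeros of $W$ are then exactly $a$ and $\theta_1$, and both are simple. So $W$ has signs $-,+,-$ on $(0,\infty)$, and $a<\theta_1$. This gives $K(0)>K(a)=1$, a contradiction.

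Thus $\Omega(c)\le0$ implies that $T_c$ attains $F(\lambda)$ and is optimal at rate $r(c)$. Every other optimal encoder at that rate also attains $F(\lambda)$, so Lemma 1 gives uniqueness.

Conversely, let a two-output encoder be optimal at rate $r(c)$. By Remark 2 it uses the full rate and attains some $F(\lambda')$. The law of its posterior is the unique minimizer of $J$. It is therefore symmetric, with atoms at $\theta=\pm a'$ for some $a'>0$. By Lemma 1 the encoder is $T_{c'}$ with $c'=\lambda'a'$ and $\tanh a'=v(c')$. Since $r(c')=r(c)$, we get $c'=c$ and $\lambda'=\lambda$. Lemma 1 now gives $K(0)\le1$. ∎

## Appendix C: Proof of Proposition 2

**Positivity and finiteness of $c_*$.** For $v=\tanh a$ we have $a^{-1}\ln\cosh a=v/2+v^3/12+O(v^5)$. Hence

$$\Omega(c)=\tfrac1{24}(m_4-3m_2^2+2m_2^3)\,c^4+O(c^6).\tag{14}$$

To find the sign of this coefficient, apply Steps 1 and 2 of Appendix B with $c=0$, $B=0$ and $\lambda=1/m_2>1$. By Step 2 with $\gamma=0$, the set $\{A>0\}$ is empty or an interval starting at $0$. So $S$ has at most three sign changes, and $W$ has at most three real zeros. On the other hand,

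$$W(\theta)=\tfrac{\lambda^3}6(m_4-3m_2^2+2m_2^3)\,\theta^3+O(\theta^5).$$

The origin is therefore the only zero, and it has order exactly three. Since $W$ is eventually negative, the coefficient is negative. Thus $c_*>0$.

As $c\to\infty$, $a(c)$ tends to a finite positive limit and $\mathbb E\operatorname{sech}(cU)\ge\delta/c$. So $\Omega(c)\to\infty$ and $c_*<\infty$.

**Low SNR.** Let $V=U/\sqrt{m_2}$ and $s=c\sqrt{m_2}$. Expanding $\tanh\beta X$ gives $m_2=\beta^2+O(\beta^4)$ and $\mathbb EV^4=3-8\beta^2+O(\beta^4)$. Each fixed moment of $V$ is within $O(\beta^2)$ of the standard Gaussian moment. For small $s$ and $\beta$,

$$\Omega=\tfrac12\mathbb E[sV\tanh sV]+\ln\mathbb E\operatorname{sech}(sV)+\tfrac1{12}m_2s^4+O(\beta^2s^6).$$

For standard Gaussian $V$, the first two terms are, up to $O(s^{10})$,

$$\tfrac12s^2-\tfrac12s^4+s^6-\tfrac{17}6s^8\qquad\text{and}\qquad-\tfrac12s^2+\tfrac12s^4-s^6+\tfrac{35}{12}s^8.$$

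Taking the coefficient of $s^4$ from (14), we obtain

$$\Omega=s^4\big[\tfrac1{12}s^4-\tfrac14\beta^2+O(\beta^4+\beta^2s^2+s^6)\big].$$

The first sign change thus has $s^4\sim3\beta^2$. Since $r=s^2/2+O(s^4)$, we get $R_c\sim\sqrt3\beta/2$.

**High SNR.** Suppose $\tanh^2(c/2)\le2m_2-1$. By concavity of $\tanh$ on $[0,\infty)$, $v\ge m_2\tanh c\ge\tanh(c/2)$. So $k:=c/(2a)$ lies in $(1/2,1]$.

Let $L(k)=(1+v)^k+(1-v)^k$. Comparing binomial series term by term gives $L(1-k)\le L(k)$. Therefore

$$1-v\tanh(c/2)=(1-v^2)^k\,\frac{L(1-k)}{L(k)}\le(\cosh a)^{-c/a}.$$

For $|u|\le1$ we have $1-\operatorname{sech}cu=\tanh(cu)\tanh(cu/2)\ge u\tanh(cu)\tanh(c/2)$. Taking expectations gives $\mathbb E\operatorname{sech}(cU)\le1-v\tanh(c/2)$, and so $\Omega(c)\le0$.

At the largest such $c$, data processing gives $R_c\ge r(c)\ge\phi(v)\ge\phi(\sqrt{2m_2-1})$. Finally, $m_2\to1$ as $\beta\to\infty$. ∎

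## Appendix D: Proof of Proposition 3

Let $b(z,t)=\binom\lambda z t^z(1-t)^{\lambda-z}$. Fix $t$. For $0<z<\lambda+1$, let $G(z)$ be the probability that a $\mathrm{Beta}(z,\lambda+1-z)$ variable is at most $t$:

$$G(z)=z\binom\lambda z\int_0^ts^{z-1}(1-s)^{\lambda-z}ds.$$

Integration by parts gives $b(z,t)=G(z)-G(z+1)$ for $0<z<\lambda$. Hence $b\le1$, and

$$\tau(t):=1-\int_0^\lambda b(z,t)\,dz=\int_0^1(1-G(z))\,dz+\int_\lambda^{\lambda+1}G(z)\,dz.\tag{15}$$

These beta laws have a monotone likelihood ratio, so $G$ is decreasing. Since $1-G(1)=(1-t)^\lambda$ and $G(\lambda)=t^\lambda$,

$$0\le\tau(t)\le t^\lambda+(1-t)^\lambda.\tag{16}$$

Set $p_\mu(w)=\lambda\int b(\lambda w,t)\,\mu(dt)$. By the definitions of $J$ and $\Phi$,

$$J(\mu)-\Phi(\lambda)=\mathbb E\ln\frac{p(P)}{p_\mu(P)}.\tag{17}$$

By (16), $\int_0^1p_\mu\le1$. Jensen's inequality shows that (17) is nonnegative. ∎

## Appendix E: Proof of Proposition 4

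Constants here may depend on $\beta$. Write $q=q_\lambda$ and $\ell=\ln\lambda$, and let $\mathcal E$ denote any quantity of the form (10).

On $\mathcal D$ we have $|\operatorname{Im}\ln\frac w{1-w}|\le\pi$, so

$$|p(w)|\le C|w(1-w)|^{-3/2}\exp\Big(-\frac1{8\beta^2}\ln^2\Big|\frac w{1-w}\Big|\Big).$$

Thus $p(w)$ and $p(w)/w$ are bounded on $\mathcal D$. For large $\lambda$,

$$|p(w)|\le\mathcal E|w|\quad\text{whenever }|w|\le2\ell^9/\lambda.\tag{18}$$

The function $M$ decays exponentially along vertical lines in $0<\operatorname{Re}z<\lambda$. Mellin inversion in the variable $t/(1-t)$ gives

$$\int_0^1t^z(1-t)^{\lambda-z}q(t)\,dt=M(z),\qquad0<z<\lambda.\tag{19}$$

By symmetry it suffices to estimate $q$ on $(0,1/2]$.

**Step 1: $t\le1/(2\lambda)$.** Move the contour in (9) to $z=-\min(|s|,\frac12)+is$, $s\in\mathbb R$. No pole or cut is crossed, and the integrand is bounded near $z=0$. On this contour,

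$$|\mathcal B(z)|\le|\Gamma(z+1)|\le Ce^{-|s|},\qquad|t^{-z-1}(1-t)^{z-\lambda-1}|\le Ct^{|\operatorname{Re}z|-1}.$$

Integrating in $t$ gives

$$\int_0^{1/(2\lambda)}|q(t)|\,dt\le C\int_{\mathbb R}\frac{|p(z/\lambda)|\,e^{-|s|}}{\min(|s|,1/2)}\,ds.$$

This is bounded uniformly in $\lambda\ge1$. For large $\lambda$ it is at most $\mathcal E$: use (18) for $|s|\le\ell^3$ and the factor $e^{-|s|}$ elsewhere.

**Step 2: $1/(2\lambda)\le t\le1/2$.** Take $\sigma=\lambda t\ge1/2$ in (9). With $z=\sigma+is$,

$$q(t)=\int k(s)\,p(t+is/\lambda)\,ds,\qquad k(s)=\tfrac1{2\pi}\mathcal B(z)\,t^{-z-1}(1-t)^{z-\lambda-1}.$$

Inverting the beta integral shows that $\int k=1$, and Stirling's formula gives $k(0)\le C/\sqrt\sigma$. For $x>0$,

$$\frac{|\Gamma(x+is)|}{\Gamma(x)}=\prod_{n\ge0}\Big(1+\frac{s^2}{(x+n)^2}\Big)^{-1/2}\le\exp\Big(-\frac{|s|}2\arctan\frac{|s|}x\Big),$$

by $\ln(1+y)\ge y/(1+y)$ and comparison with an integral. Apply this with $x=\sigma+1$, and bound the other gamma ratio by $1$. We get

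$$|k(s)|\le C\sigma^{-1/2}e^{-\delta|s|/\sqrt\sigma}.$$

Hence $|q(t)|\le C$. Together with Step 1, this shows that $q$ is integrable and $\eta$ is bounded.

Now let $\lambda$ be large. The range $|s|>\ell^3\sqrt\sigma$ contributes $O(e^{-\delta\ell^3})$ to $q(t)$. If $\sigma\le\ell^9$, then (18) gives $|q(t)|\le\mathcal E$.

If $\sigma>\ell^9$, we use the bound $|p'/p|\le C\ell/t$ on the line $\operatorname{Re}w=t$, which follows by differentiating (2). Over $|s|\le\ell^3\sqrt\sigma$, the function $\ln p$ then varies by at most $C\ell^4/\sqrt\sigma\le C\ell^{-1/2}$. Therefore

$$q(t)=p(t)\big(1+O(\ell^{-1/2})\big)+O(e^{-\delta\ell^3})>0,$$

because $p(t)\ge e^{-C\ell^2}$. We conclude that $\eta(\lambda)\le\mathcal E$.

**Step 3: the encoder.** Since $\binom\lambda z\mathcal B(z)=1/(\lambda+1)$, (19) says that

$$\lambda\int b(\lambda w,t)\,q(t)\,dt=\frac\lambda{\lambda+1}\,p(w).\tag{20}$$

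Integrating in $w$ gives $\int q(1-\tau)=\lambda/(\lambda+1)$. Letting $z\to0$ and $z\to\lambda$ in (19) gives $\int q(t)[t^\lambda+(1-t)^\lambda]dt=0$. With (16), these two identities imply

$$\int q^+(1-\tau)\le\frac\lambda{\lambda+1}+\eta,\qquad\int q^+\tau\le\int q^-(t)[t^\lambda+(1-t)^\lambda]\,dt\le\eta.$$

So $\int q^+\le\frac\lambda{\lambda+1}(1+4\eta)$. For $\mu\propto q^+$, (20) now yields $p_\mu\ge p/(1+4\eta)$. By (17), $J(\mu)\le\Phi+4\eta$. Lemma 1 gives the claim about the encoder, and also $\Delta\le4\eta$.

**Step 4: a lower bound on $\Delta$.** Let $\lambda\ge2$ and $0<z\le1$. Since $s^{z-1}\ge1$ on $(0,1)$,

$$1-G(z)\ge z\binom\lambda z\frac{(1-t)^{\lambda+1-z}}{\lambda+1}\ge\frac{z(1-t)}{\lambda+1}\,b(z,t).$$

For $t\le1/2$, (15) then gives

$$\tau(t)\ge\frac1{2(\lambda+1)}\int_0^1z\,b(z,t)\,dz.$$

The same holds for $t>1/2$, because then $\tau(t)=\tau(1-t)$ and $b(z,t)\le b(z,1-t)$.

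Consequently $j(w)=1+\frac{\lambda w}{2(\lambda+1)}\mathbf 1_{\{\lambda w\le1\}}$ satisfies $\int p_\mu j\le1$ for every $\mu$. Applying Jensen's inequality to (17), and then (2),

$$\Delta\ge\mathbb E\ln j(P)\ge\frac{\mathbb P(1/2\le\lambda P\le1)}{8(\lambda+1)}=\exp\Big(-\frac{\ell^2}{8\beta^2}+O(\ell)\Big).$$

Together with $\Delta\le4\eta\le\mathcal E$, this proves (10). ∎

## Appendix F: Proof of Proposition 5

All estimates are uniform for $\Lambda=\lambda\beta^2$ in the given compact set. Use the coordinates of (12). Put $\widetilde M(u)=M(\lambda(1+u)/2)$ and $n(\theta)\,d\theta=(2\cosh\theta)^{-\lambda}q_\lambda(t)\,dt$. Equations (19) and (9) become

$$\widetilde M(u)=\int e^{\lambda\theta u}n(\theta)\,d\theta,\qquad n(\theta)=\frac\lambda{2\pi}\int\widetilde M(u+iy)\,e^{-\lambda\theta(u+iy)}dy.\tag{21}$$

By Stirling's formula, uniformly on $|\operatorname{Re}\zeta|\le1/2$,

$$\frac{\widetilde M(\zeta)}{\widetilde M(0)}=\frac{1+O(1/\lambda)}{1-\zeta^2}\,e^{\lambda g(\zeta)},\qquad g(\zeta)=\phi(\zeta)-\frac{\operatorname{artanh}^2\zeta}{2\Lambda}.$$

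**Step 1: positivity near the origin.** For $y\ge0$, write $\operatorname{artanh}(u+iy)=l+i\varphi$. Then $|l|\le\operatorname{artanh}|u|$ and $\varphi\ge\arctan y$. Moreover,

$$\operatorname{Im}g'(u+iy)=\varphi-\frac{\varphi+\varphi\cosh2l\cos2\varphi+l\sinh2l\sin2\varphi}{2\Lambda}\ge\varphi\Big(1-\frac{\cosh^2l+l\sinh2l}\Lambda\Big).$$

Fix $u_0\in(0,1/2)$ so small that this is at least $\delta\arctan y$ for $|u|\le u_0$. On that interval,

$$g''(u)\ge\delta,\qquad\operatorname{Re}g(u+iy)\le g(u)-\delta\min(y^2,|y|).\tag{22}$$

Take $\theta=g'(u)$ in (21) and substitute $y=s/\sqrt\lambda$. By (22) and dominated convergence, uniformly in $|u|\le u_0$,

$$n(\theta)=(1+o(1))\,\widetilde M(u)\,e^{-\lambda\theta u}\sqrt{\lambda/(2\pi g''(u))}.$$

Thus $n>0$ on $|\theta|\le\theta_0:=g'(u_0)$ for large $\lambda$. Let $\nu$ be the restriction of $q_\lambda(t)\,dt$ to this range, and let $|\nu|$ be its mass.

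**Step 2: truncation error.** Since $\theta_0<\operatorname{artanh}u_0$, the number $u_1=(u_0+\tanh\theta_0)/2$ lies strictly between $\tanh\theta_0$ and $u_0$. Taking $u=\pm u_0$ in (21) gives

$$|n(\theta)|\le C\lambda\widetilde M(0)\,e^{\lambda(g(u_0)-u_0|\theta|)}.$$

Write $\widetilde Z(u)=Z_\nu((1+u)/2)$. Integrating this bound over $|\theta|>\theta_0$ and using $g''\ge\delta$, we find for $|u|\le u_1$ that

$$|\widetilde Z(u)/\widetilde M(u)-1|\le Ce^{\lambda[g(u_0)-\theta_0(u_0-|u|)-g(u)]}\le Ce^{-\delta\lambda}.\tag{23}$$

For the remaining $u$, symmetry and convexity give $\widetilde Z(u)\ge\widetilde Z(0)\ge\widetilde M(0)/2$. Also $\widetilde M(u)\le e^{C\lambda}\widetilde M(0)$. Indeed, $p$ peaks at $1/2$ when $\beta^2\le1/3$, while $\mathcal B\le1$ on $[0,\lambda]$ and $\mathcal B(\lambda/2)\ge e^{-C\lambda}$. Since $\mathbb P(|U|>u_1)\le Ce^{-\delta\lambda}$, we obtain

$$\mathbb E\ln\big(\widetilde M(U)/\widetilde Z(U)\big)\le Ce^{-\delta\lambda}.\tag{24}$$

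**Step 3: normalization.** From $b(z,z/\lambda)\le1$ and Pinsker's inequality, $b(z,t)\le e^{-2\lambda(z/\lambda-t)^2}$. Together with (16), this shows that for $t$ in the support of $\nu$,

$$\int_{|2z/\lambda-1|\le u_1}b(z,t)\,dz\ge1-Ce^{-\delta\lambda}.$$

Integrating against $\nu$ and using (23) gives $|\nu|\le\frac\lambda{\lambda+1}(1+Ce^{-\delta\lambda})$. Finally, (17) with $\mu=\nu/|\nu|$ and (24) give

$$\Delta\le\mathbb E\ln\frac{\widetilde M(U)}{\widetilde Z(U)}+\ln\frac{(\lambda+1)|\nu|}\lambda\le Ce^{-\delta\lambda}.\qquad∎$$

## Appendix G: Proof of Theorem 1

Part 1 follows from Propositions 1 and 2, since $\Omega\le0$ on $(0,c_*]$.

By (3), $I^*(R)=\inf_{\lambda\ge1}\psi_R^*(\lambda)$, where $\psi_R^*=\psi_R-\Delta/\lambda$. Part 2 follows from $0\le\Delta\le4\eta$.

For part 3, (8) and Proposition 4 show that each of $\psi_R$, $\psi_R^*$ and $\psi_R-4\eta/\lambda$ has the form

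$$I_0-\frac1{2\lambda}\Big[\ln\frac{e\lambda}{\lambda_R}+O(1/\lambda)\Big],$$

uniformly in $R$ and $\lambda\ge1$. The bracket can be positive only if $\lambda\ge\delta\lambda_R$, and there its error term tends to zero as $R\to\infty$. The function $x^{-1}\ln(ex)$ has its unique maximum at $x=1$. So for large $R$, all three infima may be restricted to $[\lambda_R/2,\,2\lambda_R]$. Taking extrema over this interval,

$$\inf\frac{\Delta(\lambda)}\lambda\le\overline I(R)-I^*(R)\le\overline I(R)-\underline I(R)\le\sup\frac{4\eta(\lambda)}\lambda.$$

On the interval $\ln\lambda=2R+O(1)$, so (10) gives the stated size of both gaps. Minimizing (8) over the same interval gives the expansion, because $D_R=1/(2\lambda_R)$.

For part 4, choose a compact interval in $(1,\infty)$ with $e^{2R}$ in its interior. By (8) and Proposition 5, uniformly for $\Lambda$ in this interval,

$$\beta^{-2}\big[\psi_R^*(\Lambda/\beta^2)-I_0\big]\longrightarrow-\frac1{2\Lambda}\ln(e^{1-2R}\Lambda)\qquad(\beta\to0).$$

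The limit has a strict minimum at $\Lambda=e^{2R}$. The function

$$\psi_R^*(\lambda)=\sup_T\Big\{I(Y;T)+\frac{R-I(X;T)}\lambda\Big\}$$

is convex in $1/\lambda$. For small $\beta$, it therefore has a global minimizer $\lambda$ with $\lambda\beta^2$ in the chosen interval. At that point, $\overline I(R)-I^*(R)\le\Delta(\lambda)/\lambda\le e^{-\delta/\beta^2}$. ∎
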